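\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\LG}{\mathrm{LG}}

\begin{document}

\title{Homoscedastic Cox models and the average regression effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The censoring-free limit $\beta^*$ of weighted Cox estimators is interpreted as the average effect $E[\beta_0(T)]$ under the assumption that the variance of the covariate $Z$, given failure at time $t$, does not depend on $t$. We ask which models satisfy this assumption. Under proportional hazards with a scalar $\beta\neq0$, it holds on some time interval if and only if $e^{\beta Z}$ has a gamma distribution. We give the classification in every dimension $d$. A given covariate distribution admits at most $d$ such non-zero coefficients, and no model with a step function coefficient and a true changepoint is homoscedastic. For a continuous scalar effect with a non-zero limit, the variance has a positive limit if and only if a regular variation condition holds. The gamma models are exactly the non-null models around which $\beta^*$ and $E[\beta_0(T)]$ agree to first order. The main step is a maximum principle showing that the logarithm has constant variance along a natural exponential family only in the gamma case.
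\end{abstract}

\section{Introduction}

A single regression coefficient is usually reported for survival data even when the effect of the covariate is thought to change with time. The model of \citet{cox} is then a working approximation to
\begin{equation}\label{model}
\lambda(t\mid Z)=\lambda_0(t)\exp\{\beta_0(t)'Z\}.
\end{equation}
\citet{xo} weighted the partial likelihood score by the Kaplan-Meier estimator and obtained a limit $\beta^*$ that is free of the censoring. \citet{dco} reached the same limit from a known or parametrically fitted marginal survival function. To interpret it, they approximate $\beta^*$ by an average of $\beta_0(t)$ with weights $v(t)\,dF(t)$, where $F$ is the distribution of the failure time $T$ and
\[
v(t)=\Var[Z\mid T=t].
\]
Their homoscedasticity assumption (E), that $v$ is constant, then gives $\beta^*\approx E[\beta_0(T)]$.

A condition of the same kind is used for changepoint inference by \citet{do}. It also underlies the averaged variance with which \citet{gt} scale Schoenfeld residuals, an approximation that \citet{ws} found to be often harmless and sometimes misleading. However, $v$ is determined by the model and the distribution of $Z$, so it cannot be prescribed separately. To our knowledge, it has not been asked which models make it constant.

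One example comes from frailty theory. If the relative risk $R=e^{\beta Z}$ is gamma, then it is gamma among those who fail at time $t$, with a shape that does not depend on $t$ \citep{vms,hougaard}. The variance of $\log R$ is then constant. The difficulty is the converse. The classical characterizations of the gamma distribution assume either an independence property \citep{lukacs,ls}, or constant regressions involving integer powers of the observations \citep{ll,wesolowski}; see also \citet{morris}. Conditions of the second type give a differential equation for the Laplace transform. Moments of $\log R$ give an equation that is both non-linear and non-local, and we solve it by a maximum principle.

The closest asymptotic results are those of \citet{bkr} and \citet{av}. They link regular variation to convergence of the whole rescaled distribution of $R$ to a gamma limit. We show that convergence of the single number $v(t)$ is enough, and that this remains true when the coefficient varies continuously with time.

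Section \ref{sec:not} gives the notation. The homoscedastic proportional hazards models are classified in Section \ref{sec:ph}, and non-proportional hazards are studied in Section \ref{sec:nph}. The consequences for $\beta^*$ are drawn in Section \ref{sec:avg}. Section \ref{sec:ill} works out two examples.

\section{The covariate distribution given the failure time}\label{sec:not}

The covariate $Z\in\R^d$ is fixed in time and has distribution $G$. The function $\beta_0$ is bounded and right continuous with left limits. We make two standing assumptions.
\begin{itemize}\itshape
\item[(A$'$)] (Proper failure time) $\lambda_0>0$ on $[0,\tau)$, and $\Lambda_0(t)=\int_0^t\lambda_0$ is finite for $t<\tau$ and tends to infinity as $t\uparrow\tau$.
\item[(B$'$)] (Non-degeneracy) $\Var Z$ is finite and positive definite.
\end{itemize}
For a fixed covariate, divergence of $\Lambda_0$ is equivalent to $F(\tau)=1$. Theorems \ref{th:ph} and \ref{th:cp} only need a bounded time window, so they also cover a study stopped while $\Lambda_0$ is finite.

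Our questions are invariant under increasing changes of time. We therefore use $\Lambda_0$ as the clock, so that $\lambda_0=1$ and $t\in[0,\infty)$. Let $A(t,z)=\int_0^te^{\beta_0(s)'z}ds$. The distributions of $Z$ given $T>t$ and given $T=t$ are
\[
G_t(dz)\propto e^{-A(t,z)}G(dz),\qquad P_t(dz)\propto e^{\beta_0(t)'z}G_t(dz),
\]
and $v(t)$ is the variance matrix of $P_t$. When censoring is independent of $(T,Z)$, this is the function $v(\beta_0,t)$ of \citet{dco}. We keep their label for the condition under study.
\begin{itemize}\itshape
\item[(E)] (Homoscedasticity) $v(t)$ does not depend on $t$.
\end{itemize}

Let $\mathcal M$ be the set of probability measures $\nu$ on $\R$ with $\int_{-\infty}^0x^2d\nu<\infty$. For $u>0$, define
\[
L_\nu(u)=\int \exp(-ue^x)\,\nu(dx),\qquad \nu_u(dx)=\frac{\exp(-ue^x)\,\nu(dx)}{L_\nu(u)},
\]
and let $m_\nu(u)$ and $V_\nu(u)$ be the mean and variance of $\nu_u$. These functions are analytic on $(0,\infty)$.

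We write $\LG(k,\theta)$ for the distribution of the logarithm of a gamma variable with shape $k>0$ and rate $\theta>0$. Its density is proportional to $\exp(kx-\theta e^x)$. With $\psi$ the digamma function, its first three cumulants are $\psi(k)-\log\theta$, $\psi'(k)$ and $\psi''(k)<0$. The function $\psi'$ is a decreasing bijection of $(0,\infty)$, and $\psi'(k+1)=\psi'(k)-k^{-2}$.

\section{Homoscedasticity under proportional hazards}\label{sec:ph}

We first treat the linear predictor alone, and then the whole covariate vector.

\subsection{A characterization of the gamma distribution}

\begin{theorem}\label{th:gamma}
Let $\nu\in\mathcal M$ and $k>0$. Then $V_\nu=\psi'(k)$ on a non-empty open interval if and only if $\nu=\LG(k,\theta)$ for some $\theta>0$.
\end{theorem}

In this subsection $X$ has distribution $\nu_t$ under $E_t$, and $R=e^X$. The proof uses the auxiliary function
\[
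a_\nu(t)=\frac{\Cov_t(X,R)}{E_tR},
\]
which equals $1/k$ for $\LG(k,\theta)$. We drop the index $\nu$ when possible. The following maximum principle is in the spirit of the sign argument of \citet{kaluza} for log-convex kernels.

\begin{lemma}\label{lem:max}
Let $\nu\in\mathcal M$ be non-degenerate and let $t_0>0$. Suppose that $V'(t_0)=0$ and that $\alpha=a(t_0)$ is the maximum or the minimum of $a$ on $[t_0,\infty)$. Then $\nu=\LG(1/\alpha,\theta)$ for some $\theta>0$.
\end{lemma}

\begin{proof}
Note that $\alpha>0$. Put $f=-L'$, $\rho(t)=L(t)/f(t)=1/E_tR$ and $c(t)=\rho'(t)=\Var_tR/(E_tR)^2\geq0$. We shall show that $c$ is constant.

\emph{Step 1: two identities.} Fix $t>0$. Let $U$ have density $f(t+s)/L(t)$, $s>0$. It is distributed as a standard exponential variable divided by an independent copy of $R$. Hence $E\log U=-\gamma_E-m(t)$, where $\gamma_E$ is Euler's constant. Let $Y=\{\rho(t+U)-\rho(t)\}/U\geq0$. Since $E_t[1-\rho(t)R]=0$,
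\[
\{\rho(t+s)-\rho(t)\}\frac{f(t+s)}{L(t)}=E_t\big[\{1-\rho(t)R\}(e^{-sR}-e^{-s})\big].
\]
We integrate this with the Frullani formulae
\[
\int_0^\infty(e^{-sR}-e^{-s})\frac{ds}{s}=-X,\qquad
\int_0^\infty(e^{-sR}-e^{-s})\log s\,\frac{ds}{s}=\gamma_EX+\frac{X^2}{2}.
\]
The integrals of the absolute values are $O(1+X^2)$, so Fubini's theorem applies and $E[Y|\log U|]<\infty$. We get $EY=a(t)$ and $E[Y\log U]=-\gamma_Ea(t)-\rho(t)\Cov_t(X^2,R)/2$. Since $V'(t)=-\Cov_t(X^2,R)+2m(t)\Cov_t(X,R)$, it follows that
\begin{equation}\label{ident}
EY=a(t),\qquad E[\{Y-a(t)\}\log U]=\tfrac12\rho(t)V'(t).
\end{equation}
For $w>t$, define $J(t,w)=\int_w^\infty f(u)(u-t)^{-1}du$. Writing $Y-\alpha=U^{-1}\int_t^{t+U}\{c(w)-\alpha\}dw$ in the first identity gives
\begin{equation}\label{volterra}
L(t)\{a(t)-\alpha\}=\int_t^\infty\{c(w)-\alpha\}J(t,w)\,dw .
\end{equation}
The integral converges absolutely because $c\geq0$.

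\emph{Step 2: the sign of the tail integrals.} Suppose that $\alpha$ is the maximum. For the minimum, change the sign of $c-\alpha$ in what follows. Let
\[
\xi(w)=\{c(w)-\alpha\}J(t_0,w),\qquad H(y)=\int_y^\infty\xi(w)\,dw\quad(y\geq t_0).
\]
The function $H$ is continuous, and $H(t_0)=H(\infty)=0$. We claim that $H\leq0$. Otherwise $H$ has a positive maximum at some $s>t_0$. For $w>s$, the ratio $q(w)=J(s,w)/J(t_0,w)$ is the average of $(u-t_0)/(u-s)$ over $u>w$, with weight $f(u)/(u-t_0)$. So $q$ decreases to $1$, and $q(w)=1+\int_w^\infty|q'(y)|dy$. By \eqref{volterra} and Fubini's theorem,
\[
L(s)\{a(s)-\alpha\}=\int_s^\infty\xi q=H(s)+\int_s^\infty\{H(s)-H(y)\}|q'(y)|\,dy>0.
\]
This contradicts $a(s)\leq\alpha$.

\emph{Step 3: the case of equality.} Let $p(w)$ be the average of $\log(u-t_0)$ over $u>w$, with the same weight. Then $p'>0$ on $(t_0,\infty)$. Taking $t=t_0$, we have $\int|\xi p|\leq L(t_0)E[(Y+\alpha)|\log U|]<\infty$, and the second identity in \eqref{ident} becomes
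\[
\tfrac12L(t_0)\rho(t_0)V'(t_0)=\int_{t_0}^\infty\xi(w)p(w)\,dw=\int_{t_0}^\infty H(y)p'(y)\,dy .
\]
For the last equality, write $p(w)=p(w_1)+\int_{w_1}^wp'$ for some $w_1>t_0$, use $\int\xi=0$, and apply Fubini's theorem on each side of $w_1$.

The left side is zero and $H\leq0$, so $H=0$. Thus $c=\alpha$ on $(t_0,\infty)$, and on $(0,\infty)$ by analyticity. Hence $\rho(t)=\alpha(t+\theta)$ with $\theta\geq0$, and $L(t)$ is proportional to $(t+\theta)^{-1/\alpha}$. As $L(0+)=1$, we have $\theta>0$, and $L$ is the Laplace transform of a gamma distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gamma}]
If $\nu=\LG(k,\theta)$, then $\nu_u=\LG(k,\theta+u)$ has variance $\psi'(k)$.

Conversely, analyticity gives $V=\psi'(k)$ on $(0,\infty)$. Choose $t_n\to\infty$ with $a(t_n)\to\bar\alpha=\limsup_{t\to\infty}a(t)$, possibly infinite. Since $m$ decreases, the continuous map $s\mapsto s+e^{-m(s)}$ increases to infinity. For large $n$ we can therefore write $t_n=s_n+e^{-m(s_n)}$, with $s_n\to\infty$. Let $\nu^n$ be the distribution of $X-m(s_n)$ under $\nu_{s_n}$. It has mean zero and variance $\psi'(k)$, and
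\[
V_{\nu^n}(u)=\psi'(k),\qquad a_{\nu^n}(u)=a\big(s_n+ue^{-m(s_n)}\big)\qquad(u>0).
\]
By Lemma \ref{lem:comp} in the Appendix, a subsequence converges to some $\bar\nu\in\mathcal M$ with $V_{\bar\nu}=\psi'(k)$, and $a_{\nu^n}\to a_{\bar\nu}$ pointwise. Thus $a_{\bar\nu}\leq\bar\alpha=a_{\bar\nu}(1)$. By Lemma \ref{lem:max}, $\bar\nu$ is log-gamma with shape $1/\bar\alpha$. Its variance forces $\bar\alpha=1/k$.

The same argument applies to the lower limit, so $a(t)\to1/k$. A continuous function on $[1,\infty)$ with a finite limit attains its maximum or its minimum. Lemma \ref{lem:max} now applies to $\nu$ itself.
\end{proof}

The theorem has a regression form, and it is stable under approximation.

\begin{property}\label{pr:stab}
\emph{(a)} Let $R_1,R_2$ be i.i.d., positive and non-degenerate, with $E\log^2R_1<\infty$. Then $E[\log^2(R_1/R_2)\mid R_1+R_2]$ is constant if and only if $R_1$ is gamma.

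\emph{(b)} Let $\nu^n$ have mean zero and bounded variances. If $V_{\nu^n}\to\psi'(k)$ pointwise on a non-empty open interval, then $\nu^n\to\LG(k,e^{\psi(k)})$ weakly.
\end{property}

\begin{proof}
If $\nu$ is the distribution of $\log R_1$, then
\[
E\big[\{\log^2(R_1/R_2)-2v\}e^{-u(R_1+R_2)}\big]=2L_\nu(u)^2\{V_\nu(u)-v\}.
\]
So (a) follows from the theorem and the uniqueness of Laplace transforms. Part (b) follows from the theorem and Lemma \ref{lem:comp}.
\end{proof}

\subsection{The homoscedastic models}

\begin{theorem}\label{th:ph}
Let $\beta_0(t)=\beta\neq0$ and $X=\beta'Z$. The following are equivalent.
\begin{itemize}
\item[(i)] $v$ is constant on some non-empty open interval.
\item[(ii)] $v$ is constant on $(0,\infty)$.
\item[(iii)] $X\sim\LG(\kappa,\theta)$ for some $\kappa,\theta>0$, and almost surely $E[Z\mid X]=a_0+bX$ and $\Var[Z\mid X]=\Omega$, with $a_0$, $b$ and $\Omega$ non-random.
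\end{itemize}
In this case $\beta'v\beta=\psi'(\kappa+1)<\pi^2/6$ and
\begin{equation}\label{rankone}
v=\Var Z-bb'/\kappa^2 .
\end{equation}
For $d=1$, condition (iii) says only that $e^{\beta Z}$ is gamma.
\end{theorem}

\begin{proof}
Analyticity makes (i) and (ii) equivalent. The density of $P_t$ with respect to $G$ is proportional to $\exp(X-te^X)$. Hence the distribution of $Z$ given $X$ is the same under $G$ and under every $P_t$.

Under (iii), $X\sim\LG(\kappa+1,\theta+t)$ under $P_t$. So $v(t)=\psi'(\kappa+1)bb'+\Omega$, while $\Var Z=\psi'(\kappa)bb'+\Omega$. This gives (ii) and the two formulae.

Assume (ii), and let $\nu$ be the distribution of $X$ under $P_1$. Then $V_\nu(u)=\beta'v(1+u)\beta$ is a positive constant, so $\nu=\LG(k,\theta_1)$ by Theorem \ref{th:gamma}. Under $G$, the density of $X$ is therefore proportional to $\exp\{(k-1)x-(\theta_1-1)e^x\}$. Integrability forces $\kappa=k-1>0$ and $\theta=\theta_1-1>0$.

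Put $b=v\beta/(\beta'v\beta)$, and let $g(X)$ be a coordinate of $E[Z\mid X]-bX$. Under every $P_t$, it is uncorrelated with $X$ and its variance is at most the trace of $v$. By Lemma \ref{lem:lin} in the Appendix, $g$ is constant. It follows that $\Var[Z\mid X]$ has mean $v-\psi'(k)bb'$ under every $P_t$. By uniqueness of Laplace transforms, it is almost surely equal to this matrix.
\end{proof}

In particular, if $Z$ is bounded, discrete or Gaussian, then (E) fails on every interval for every $\beta\neq0$. Even the most favourable covariate distributions allow few coefficients.

\begin{property}\label{pr:count}
For a given $G$, distinct non-zero constant coefficients satisfying (E) have uncorrelated linear predictors. There are thus at most $d$ of them, and this bound is attained.
\end{property}

\begin{proof}
Let $\beta_1,\beta_2$ be two such coefficients. Let $Y_1,Y_2$ be the standardized linear predictors, with correlation $r$ and third moments $\gamma_1,\gamma_2<0$. By (iii), conditioning $E[Y_1^2Y_2]$ first on $Y_1$ and then on $Y_2$ gives $r\gamma_1=r^2\gamma_2$. By symmetry $r\gamma_2=r^2\gamma_1$. Hence $r=0$ or $r=1$. If $r=1$, then $\beta_2=c\beta_1$ with $c>0$, and comparing the two log-gamma densities gives $c=1$. Distinct coefficients are therefore orthogonal for the inner product $\Var Z$. If $Z$ has independent log-gamma coordinates, each of the $d$ coordinate vectors satisfies (iii).
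\end{proof}

\section{Homoscedasticity under non-proportional hazards}\label{sec:nph}

A time-varying coefficient might be expected to compensate for the selection of survivors. We examine this for changepoint models and for continuous effects.

\subsection{Changepoint models}

\begin{theorem}\label{th:cp}
Suppose that $\beta_0=\beta_1$ on $(t_0,t_1)$ and $\beta_0=\beta_2$ on $(t_1,t_2)$. If $v$ is constant on the union of these intervals, then $\beta_1=\beta_2$. Hence, whatever $G$ and $d$, no non-constant step function $\beta_0$ satisfies (E).
\end{theorem}

\begin{proof}
Let $\Sigma$ be the variance of $G_{t_1}$. If $\beta_j=0$, then $v=\Sigma$. If $\beta_j\neq0$, then the pair $(G_{t_1},\beta_j)$ satisfies (iii). For $j=2$ this is Theorem \ref{th:ph} applied to $G_{t_1}$. For $j=1$ we apply it to $G_{t_0}$, and note that passing to $G_{t_1}$ changes only $\theta$. By \eqref{rankone}, $\Sigma-v$ then has rank one, with range spanned by $\Sigma\beta_j$.

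So $\beta_1$ and $\beta_2$ are either both zero, or both non-zero and parallel. In the second case they are equal by Property \ref{pr:count}.
\end{proof}

\subsection{Continuous effects}

Here $d=1$, and we require only that $v(t)$ converges to a positive number. Every such number can be written in the form used in (i) below.

\begin{theorem}\label{th:rv}
Suppose that $\beta_0$ is continuous, has no zero, and tends to $\beta_\infty\neq0$. Let $R=e^{\beta_\infty Z}$ and $M(r)=E[R\,I(R\leq r)]$. For $k>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $\beta_\infty^2v(t)\to\psi'(k)$ as $t\to\infty$.
\item[(ii)] $M$ is positive, and $M(xr)/M(r)\to x^k$ as $r\downarrow0$, for all $x>0$.
\end{itemize}
In this case $k\geq1$, so that $\lim v(t)\leq\pi^2/(6\beta_\infty^2)$. Moreover, the centred distribution of $\beta_\infty Z$ given $T=t$ converges to $\LG(k,e^{\psi(k)})$.
\end{theorem}

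\begin{proof}
Rescale $Z$ so that $\beta_\infty=1$, and write $\beta(t)$ for $\beta_0(t)$. This function lies between two positive constants. Let $\tilde G(dz)=e^zG(dz)$, so that $M(e^y)=\tilde G((-\infty,y])$. Since $M(r)\leq r$, condition (ii) forces $k\geq1$.

We use the following remark twice. If $z(t)\to-\infty$ and $A(t,z(t))$ stays bounded away from zero, then
\begin{equation}\label{ratio}
A(t,z(t)+x)/A(t,z(t))\to e^x\quad\text{locally uniformly in }x.
\end{equation}
Indeed, the ratio is an average of $e^{\beta(w)x}$ over $w\in[0,t]$, and the weight of any bounded set of $w$ tends to zero.

Assume (ii), and define $z(t)$ by $A(t,z(t))=1$. Then $z(t)\to-\infty$, and the measures $\tilde G^t(dx)=\tilde G(z(t)+dx)/M(e^{z(t)})$ converge vaguely to $ke^{kx}dx$. Potter's bound \citep[Theorem 1.5.6]{bgt} gives $r_0>0$ and $C$ such that
\[
M(r')/M(r)\leq C\max\{(r'/r)^{k/2},(r'/r)^{k+1}\}\qquad(r,r'\leq r_0).
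\]
As $M(r')\leq r'$, this extends to all $r'>0$ with a larger $C$. Also $A(t,z(t)+x)\geq e^{x\inf\beta}$ for $x\geq0$. These bounds control both tails uniformly for large $t$. With \eqref{ratio} they give, for $j=0,1,2$,
\[
\int x^je^{\{\beta(t)-1\}x-A(t,z(t)+x)}\,\tilde G^t(dx)\to k\int x^j\exp(kx-e^x)\,dx .
\]
The measure on the left is proportional to $P_t(z(t)+dx)$, so (i) follows.

Assume now (i). Let $\mu(t)$ be the mean of $P_t$, which is continuous for $t>0$, and let $Q_t$ be the distribution of $Z-\mu(t)$ under $P_t$. The $Q_t$ are tight as $t\to\infty$, and their limit points have mean zero and finite variance. Define the continuous function $\sigma(s,u)\geq s$ by
\[
\int_s^{\sigma(s,u)}e^{\beta(w)\mu(s)}dw=u .
\]
For $t\geq s$, the distribution of $Z-\mu(s)$ under $P_t$ is $\pi_{s,t}=W_{s,t}Q_s/\ell(s,t)$, where
\[
W_{s,t}(x)=\exp\big[\{\beta(t)-\beta(s)\}x-A(t,\mu(s)+x)+A(s,\mu(s)+x)\big].
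\]
With $N(t)=\int e^{\beta(t)z-A(t,z)}G(dz)$, the normalizing constant is
\begin{equation}\label{ell}
\ell(s,t)=\int W_{s,t}\,dQ_s=e^{-\{\beta(t)-\beta(s)\}\mu(s)}N(t)/N(s).
\end{equation}

\emph{Step 1: local limits.} Let $s_n\to\infty$, $Q_{s_n}\to\nu$, $u_n\to u\in[0,\infty)$ and $t_n=\sigma(s_n,u_n)$. We claim that
\begin{equation}\label{local}
\pi_{s_n,t_n}\to\nu_u,\qquad \ell(s_n,t_n)\to L_\nu(u),\qquad \mu(t_n)-\mu(s_n)\to m_\nu(u).
\end{equation}
We have $W_{s_n,t_n}(x)\to\exp(-ue^x)$ locally uniformly, so $W_{s_n,t_n}Q_{s_n}\to L_\nu(u)\nu_u$ vaguely. If $\mu(t_n)-\mu(s_n)$ is bounded, the $\pi_{s_n,t_n}$ have bounded second moments, and \eqref{local} follows by tightness and uniform integrability. If it is unbounded, continuity gives, along a subsequence, a convergent sequence $u_n'\leq u_n$ with
\[
|\mu(\sigma(s_n,u_n'))-\mu(s_n)|=1+\max_{[0,u]}|m_\nu| .
\]
This contradicts the bounded case.

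\emph{Step 2: a uniform bound on the lower tail.} Write $\sigma(s)=\sigma(s,1)$. Arguing along subsequences in \eqref{local}, we find $D\geq1$, $\omega<1$ and $s_*$ such that, for $s\geq s_*$,
\[
|\mu(\sigma(s))-\mu(s)|\leq D,\qquad \ell(s,\sigma(s))\leq\omega .
\]
Increase $s_*$ so that on $[s_*,\infty)$ we have $1/2\leq\beta\leq2$, and the oscillation $\delta$ of $\beta$ satisfies $\omega e^{3\delta D}<1$. For $s\geq s_*$, let $s_j=\sigma^j(s)$ be the iterates, and put $\mu_j=\mu(s_j)$ and $b_j=\beta(s_j)$. By \eqref{ell} and summation by parts,
\[
\ell(s,s_j)=\prod_{i=0}^{j-1}\ell(s_i,s_{i+1})\,\exp\Big\{\sum_{i=1}^{j-1}(b_j-b_i)(\mu_i-\mu_{i-1})\Big\}\leq(\omega e^{\delta D})^j .
\]
Let $x\in I_j=[-2(j+1)D,-2jD]$. For $i<j$ we have $\mu_0+x\leq\mu_i-jD$, and so
\[
A(s_j,\mu_0+x)-A(s,\mu_0+x)\leq je^{-jD/2}\leq1 .
\]
Hence $W_{s,s_j}\geq e^{-1-2(j+1)\delta D}$ on $I_j$. Therefore
\begin{equation}\label{tail}
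Q_s(I_j)\leq e^{1+2\delta D}(\omega e^{3\delta D})^j\qquad(s\geq s_*,\ j\geq1).
\end{equation}

\emph{Step 3: the limit is log-gamma.} Take $u_n=u>0$ in Step 1. Then $x^2$ is uniformly integrable under $\pi_{s_n,t_n}$. For $x<0$ this follows from \eqref{tail}, because $\pi_{s_n,t_n}$ is a bounded translate of $Q_{t_n}$. For $x\geq0$ it follows from $W_{s_n,t_n}(x)\leq\exp(\delta x-ue^{x/2})$. Thus $V_\nu(u)=\lim v(t_n)=\psi'(k)$ for all $u>0$. By Theorem \ref{th:gamma}, $\nu=\LG(k,\theta)$, and the zero mean gives $\theta=e^{\psi(k)}$. Consequently, as $s\to\infty$,
\[
Q_s\to\LG(k,\theta),\qquad \mu(\sigma(s))-\mu(s)\to\log\eta,\quad\text{where }\eta=\theta/(\theta+1).
\]

\emph{Step 4: return to $G$.} The map $\sigma$ is continuous and $\sigma(s)>s$, so its iterates tend to infinity. Given $s'$, the intermediate value theorem shows that every $t\geq s'$ equals $\sigma^j(s)$ for some $s\in[s',\sigma(s')]$, with $j\to\infty$ as $t\to\infty$. We may therefore pass to limits by iterating relations between $s$ and $\sigma(s)$. In particular $\mu(t)\to-\infty$.

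Put $B(s)=A(s,\mu(s))$. Since $B(\sigma(s))\geq e^{-2D}$ for $s\geq s_*$, \eqref{ratio} applies with $z=\mu$. It gives
\[
B(\sigma(s))=\{\eta+o(1)\}\{B(s)+1\},
\]
and iteration gives $B(s)\to\eta/(1-\eta)=\theta$. So $A(s,\mu(s)+x)\to\theta e^x$ locally uniformly. Now
\[
Q_s(dx)\propto e^{\{\beta(s)-1\}x-A(s,\mu(s)+x)}\,\tilde G(\mu(s)+dx).
\]
Hence suitable multiples of $\tilde G(\mu(s)+dx)$ converge vaguely to $e^{kx}dx$. As $\mu$ is continuous and tends to $-\infty$, for every $x$ we get
\[
\tilde G((y+x-1,y+x])\,/\,\tilde G((y-1,y])\to e^{kx}\qquad(y\to-\infty).
\]
Summing numerators and denominators over $y,y-1,y-2,\dots$ gives (ii).
\end{proof}

If $\beta_0$ has a non-zero limit and is continuous only from some time on, the theorem applies to the survivors at a late time $t_1$. Suppose also that the moment generating function of $Z$ is finite everywhere. The same is then true under $G_{t_1}$, so $M(r)=O(r^c)$ for every $c$, and (ii) fails. Thus, for a bounded or Gaussian scalar covariate, no such $\beta_0$ satisfies (E).

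\section{Consequences for the average effect}\label{sec:avg}

Let $K_t$ be the cumulant generating function of $G_t$. The parameter $\beta^*$ of \citet{xo} and \citet{dco} is the root of
\[
\Phi(\gamma)=\int\{\nabla K_t(\beta_0(t))-\nabla K_t(\gamma)\}\,dF(t).
\]
The expansion below is a rigorous form of their Taylor approximation. The new point is the description of the cases in which its leading term vanishes.

\begin{theorem}\label{th:avg}
Suppose that $Ee^{\gamma'Z}<\infty$ for all $\gamma$ near $0$ and near $\beta$. Let $\beta_0(t)=\beta+\varepsilon h(t)$, with $h$ bounded and right continuous with left limits. As $\varepsilon\to0$,
\begin{equation}\label{gap}
\beta^*-E[\beta_0(T)]=\varepsilon\,\bar v^{-1}E\big[\{v(T)-\bar v\}h(T)\big]+o(\varepsilon),\qquad\bar v=E[v(T)],
\end{equation}
where $v$ and the expectations on the right are computed at $\varepsilon=0$. The difference is $o(\varepsilon)$ for every step function $h$ with one jump if and only if $\beta=0$ or condition (iii) of Theorem \ref{th:ph} holds. It is then $o(\varepsilon)$ for every $h$. For a given $G$, this occurs for at most $d+1$ values of $\beta$.
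\end{theorem}

\begin{proof}
Choose a ball $\mathcal B$ around $\beta$ and constants $\delta,C>0$ such that $Ee^{\delta\|Z\|}\leq C$ and $Ee^{\gamma'Z+\delta\|Z\|}\leq C$ for $\gamma\in\mathcal B$. Let $S=1-F$. Jensen's inequality gives
\[
E[\|Z\|\mid T>t]\leq\delta^{-1}\log\{C/S(t)\},\qquad E[e^{\gamma'Z}\mid T>t]\geq\{S(t)/C\}^{\|\gamma\|/\delta}.
\]
Under $G_t$ tilted by $e^{\gamma'z}$, the mean of $e^{\delta\|Z\|}$ is therefore at most $\{C/S(t)\}^{1+\|\gamma\|/\delta}$. By Markov's inequality,
\[
\|\nabla^2K_t(\gamma)\|\leq C'\{1+\log^2S(t)\},
\]
uniformly in $\varepsilon$ and $\gamma\in\mathcal B$. Since $S(T)$ is uniform on $(0,1)$, large times contribute uniformly little to the integral below. On bounded time intervals, dominated convergence shows that the density of $T$ converges boundedly, and that $\nabla^2K_t(\gamma)\to v(t)$ boundedly, as $(\varepsilon,\gamma)\to(0,\beta)$. Hence, locally uniformly in $c\in\R^d$,
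\begin{align*}
\varepsilon^{-1}\Phi(\beta+\varepsilon c)&=\int\!\!\int_0^1\nabla^2K_t\big(\beta+\varepsilon c+s\varepsilon\{h(t)-c\}\big)\{h(t)-c\}\,ds\,dF(t)\\
&\to\bar v\,(c_0-c),\qquad\text{where }c_0=\bar v^{-1}E[v(T)h(T)].
\end{align*}
The left side is the gradient of a strictly concave function of $c$. For small $\varepsilon$ it points inwards on any given sphere centred at $c_0$, so its unique root lies inside that sphere. Thus $\beta^*=\beta+\varepsilon c_0+o(\varepsilon)$. By Scheff\'e's lemma, $E[\beta_0(T)]=\beta+\varepsilon E[h(T)]+o(\varepsilon)$. This proves \eqref{gap}.

If the leading term vanishes for all $h(t)=c\,I(t<t_0)$, then $\int_0^{t_0}(v-\bar v)\,dF=0$ for all $t_0$, and the continuous function $v$ is constant. Conversely, a constant $v$ cancels the leading term for every $h$. Since $v$ is constant when $\beta=0$, Theorem \ref{th:ph} and Property \ref{pr:count} complete the proof.
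\end{proof}

\section{An illustration}\label{sec:ill}

Let $e^Z$ be standard exponential and let $\beta>0$ be constant. Then $v(0)=\psi'(1+\beta)$, and Theorem \ref{th:rv} applies with $k=1+1/\beta$. Table \ref{tab} gives three cases. Only $\beta=1$ is homoscedastic, with $v=\pi^2/6-1$.

\begin{table}[!h]
\centering
\caption{Initial and limiting values of $v$ when $e^Z$ is standard exponential.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$\beta$ & $v(0)=\psi'(1+\beta)$ & $v(\infty)=\psi'(1+1/\beta)/\beta^2$\\
\hline
$1/2$ & 0.935 & 1.580\\
$1$ & 0.645 & 0.645\\
$2$ & 0.395 & 0.234\\
\hline
\end{tabular}
\end{table}

Next take two groups of equal size with hazard ratio 2, and let the log hazard ratio change by $\varepsilon$ after time $t_0$. With $y=e^{-t_0}$, the first-order changes in $E[\beta_0(T)]$ and in $\beta^*$ are respectively
\[
\varepsilon\,\frac{y+y^2}{2}\qquad\text{and}\qquad\varepsilon\,\frac{2y-\log(1+2y)}{2-\log3}.
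\]
For $y=0.1$ these are $0.055\,\varepsilon$ and about $0.020\,\varepsilon$. As $t_0\to\infty$, the second becomes negligible relative to the first.

\section{Discussion}

Under proportional hazards, homoscedasticity is a parametric assumption on the relative risk, even when imposed on an arbitrarily short interval. It is also incompatible with every piecewise constant effect that actually changes. None of this affects the consistency results of \citet{xo}, or Theorem 3.4 of \citet{dco}, which do not use (E). It concerns the meaning of the limit. Outside the null and gamma cases, the weights $v(t)$ contribute to $\beta^*$ at the same order as the departure from proportional hazards, although their contribution may be numerically small.

We have not classified all time-varying coefficients that satisfy (E), and some do. Let $T$ be uniform on $(0,1)$, and let $Z$ be binary with $P(Z=1\mid T=t)$ equal to $p$ for $t<1/2$ and to $1-p$ afterwards, where $0<p<1/2$. Then $v=p(1-p)$ throughout. Here $\beta_0$ varies continuously before time $1/2$ and vanishes from then on, so neither theorem of Section \ref{sec:nph} applies. Time-dependent covariates are also outside the scope of our results.

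\section*{Appendix}

The first lemma shows that no variance is lost in the limits used in Section \ref{sec:ph}.

\begin{lemma}\label{lem:comp}
Let $\nu^n$ have mean zero and bounded variances, and suppose that $V_{\nu^n}(u)\to v<\infty$ for all $u$ in a non-empty open interval. Then every subsequence has a further subsequence converging weakly to some $\nu\in\mathcal M$ with mean zero and $V_\nu=v$ on $(0,\infty)$. Along it, $a_{\nu^n}(u)\to a_\nu(u)$ for all $u>0$.
\end{lemma}

\begin{proof}
The sequence is tight and $x$ is uniformly integrable. Along a subsequence, $\nu^n\to\nu$, where $\nu$ has mean zero and finite variance, and the functions $L$, $m$ and $a$ converge pointwise. We may also assume that
\[
\int_{-\infty}^0x^2d\nu^n\to\int_{-\infty}^0x^2d\nu+c,\qquad c\geq0 .
\]
For $u>0$, the function $x^2\{\exp(-ue^x)-I(x<0)\}$ is bounded and continuous. Hence $V_{\nu^n}(u)\to V_\nu(u)+c/L_\nu(u)$. This limit is analytic, so it equals $v$ for all $u>0$. Since $L_\nu(u)\to0$ as $u\to\infty$, we must have $c=0$.
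\end{proof}

The second lemma is a Liouville property of the type studied by \citet{cd}. We prove it by the usual translation argument.

\begin{lemma}\label{lem:lin}
Let $X\sim\LG(k,\theta+t)$ under $E_t$, for $t>0$. If $\Var_tg(X)$ is bounded in $t$ and $\Cov_t(g(X),X)=0$ for all $t$, then $g$ is almost everywhere constant.
\end{lemma}

\begin{proof}
Put $y=\log(\theta+t)$ and $\phi(y)=E_tg(X)$. Under $E_t$, the variable $\zeta=(\theta+t)e^X$ is gamma with shape $k$ and rate 1. We have $\phi'=-\Cov_t(g,\zeta)$ and $\phi''=\phi'+\Cov_t(g,(\zeta-k)^2)$, so both derivatives are bounded. Frullani's formula gives
\[
0=-\Cov_t(g,X)=\int_0^\infty(E_{t+s}g-E_tg)\Big(1+\frac{s}{\theta+t}\Big)^{-k}\frac{ds}{s}.
\]
Substitute $e^h=1+s/(\theta+t)$ and put $\chi(h)=e^{-kh}/(1-e^{-h})$. For $y>\log\theta$, this equation and its derivative become
\begin{equation}\label{cd}
\int_0^\infty\{\phi(y+h)-\phi(y)\}\chi(h)\,dh=0,\qquad\int_0^\infty\{\phi'(y+h)-\phi'(y)\}\chi(h)\,dh=0 .
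\end{equation}
Both integrands are dominated by a multiple of the integrable function $h\chi(h)$.

Choose $y_n\to\infty$ with $\phi'(y_n)\to l=\limsup_{y\to\infty}\phi'(y)$. By the Arzel\`a--Ascoli theorem, a subsequence of $\phi'(y_n+\cdot)$ converges locally uniformly. The limit is at most $l$ and equals $l$ at zero. The second equation in \eqref{cd} makes it equal to $l$ on $[0,\infty)$, and the first then gives $l=0$. The lower limit is treated in the same way, so $\phi'\to0$.

If $\phi'(y_0)\neq0$, then $\phi'$ attains a non-zero maximum or minimum on $[y_0,\infty)$. By the second equation it is constant to the right of that point, which is impossible. So $E_tg(X)$ is constant, and uniqueness of Laplace transforms gives the result.
\end{proof}

\end{document}
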